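# Globally Convergent Simultaneous Blind Separation of Mixtures With Arbitrary Rank, up to the Generic Limit on the Number of Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract—**Let $n$ independent, real, non-Gaussian sources of finite variance be mixed by a matrix of rank $r$ and observed in Gaussian noise. From the exact statistics of the mixtures we construct a quartic cost function for $l$ simultaneous outputs, and we confine each row of the separation matrix to a random ellipsoid. For every mixing matrix with $l(n-r+1)\le n$, with probability one, the cost has no spurious local minimum and its gradient flow converges from a random start to $l$ nonzero outputs, no two of which share a source. For matrices in general position the inequality is also necessary for such outputs to exist, so the method attains the largest possible number of them. Sources with kurtoses of mixed sign are covered after a convex preprocessing step. At the level of exact statistics and in this range of $l$, this solves a problem left open by Liu, Hu and Zhang. Complex sources with kurtoses of one sign are treated in a smaller range. Examples show that the theorem can fail if the weights or the random normalization are omitted.

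**Index Terms—**Blind source separation, cumulants, global convergence, gradient-based method, ill-conditioned case, maximum partition, strict saddle.

## I. INTRODUCTION

When sources outnumber sensors, no linear filter can recover all of them. It may still be possible to divide them among several outputs so that no source reaches two outputs. We study this task for the model

$$x=As+v. \tag{1}$$

Here $s=(s_1,\dots,s_n)^T$ has independent, zero-mean, non-Gaussian components of finite variance, and $A=[a_1,\dots,a_n]$ is an unknown real $m\times n$ matrix of rank $r$. The noise $v$ is Gaussian and independent of $s$, with unknown covariance that may be zero. The separation model is

$$y=Bx=Cs+Bv,\qquad C=BA, \tag{2}$$

where $B$ has rows $b_1^T,\dots,b_l^T$. The case $r=n$ is called regular, and the case $r<n$ ill-conditioned.

Cao and Liu [2] characterized the groups of sources that can be separated, and Li and Wang [3] gave a sequential extraction method. Liu, Hu and Zhang [1] proposed a simultaneous gradient method. It rests on their Theorem 4, which concerns sources whose kurtoses have one sign and a cost built from pairwise fourth-order cross-cumulants. That theorem states that every local minimum at which no output vanishes is global and yields a separation.

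Two gaps remain. First, the minimization is unconstrained, and the cost can be lowered by shrinking a row of $B$. The flow can therefore lose an output even when $A$ is the identity (Example 1), and the theorem gives no guarantee of reaching a separation. Second, the ill-conditioned case with kurtoses of both signs is posed as an open problem in [1, Remark 7], where complex signals are also excluded.

The guarantees we know of for normalized separation criteria concern the regular case. They include those for deflation [4] and for the minimum-range criterion with bounded sources [5]. The closest to ours is due to Ge, Huang, Jin and Yuan [6]. They minimize $\sum_{i\ne j}T(b_i,b_i,b_j,b_j)$ over $n$ unit vectors, where $T=\sum_k a_k^{\otimes4}$ and the $a_k$ form an orthonormal basis, and they prove that all local minima are global. This corresponds to a square whitened mixture with equal kurtoses.

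For $r<n$, later work has concentrated on finding the columns of $A$. It includes identifiability theorems [7], [8], algebraic and semidefinite algorithms [9], [10], and landscape results for random overcomplete tensors [11]. When $A$ can be found in this way, a separation matrix in the range considered here can be computed from it. We ask instead whether direct descent on $B$ succeeds for every $A$.

Our main result, Theorem 3, strengthens [1, Th. 4] in three respects.

1. The rows of $B$ are normalized, so no output can vanish. If $l(n-r+1)\le n$, then for almost every normalization there is still no spurious local minimum, and the gradient flow reaches a separation from almost every initial point. The matrix $A$ need not be random, incoherent or generic.
2. The range of $l$ is the best possible in terms of $n$ and $r$. Beyond it, matrices in general position have no separation.
3. The kurtoses may have either sign, vanish or be infinite, provided that the cost is built by the convex procedure of Theorem 2.

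To our knowledge, this is the first global convergence theorem for simultaneous separation that covers ill-conditioned matrices in general position.

Two devices make it work. The pair of outputs $(i,j)$ receives the weight $(i-j)^2$, so that the weight matrix has zero diagonal and rank at most three. Also, each row is normalized on its own random ellipsoid. The general strategy of finding a descent direction by counting dimensions, with degenerate data excluded generically, is borrowed from low-rank semidefinite programming [12]. Our argument for two outputs uses syzygies, as in [13].

Section II determines how many outputs can be guaranteed. Section III constructs the statistic on which the cost is based. Section IV contains the main theorem and the algorithm, Section V gives examples, and Section VI concludes. The longer proofs are in the Appendix.

## II. IDENTIFIABILITY AND THE NUMBER OF OUTPUTS

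We make two reductions. First, we discard zero columns and merge sources with proportional columns, since no $B$ distinguishes them. A merged source is non-Gaussian by Cramér's theorem, and a common sign of the kurtoses is preserved. So is the inequality $l(n-r+1)\le n$. Thus the $a_k$ are nonzero and pairwise nonproportional.

Second, we project $x$ onto the column space of $A$, so that $m=r$. Remark 3 shows that this can be done blindly. A nonzero row of $B$ now gives a nonzero row of $C$.

*Definition 1:* The matrix $B$ is *separating* if every row of $C=BA$ is nonzero and every column of $C$ has at most one nonzero entry. The matrix $A$ is in *general position* if any $r$ of its columns are linearly independent.

*Definition 2:* For $D\subseteq\{1,\dots,n\}$, let $A_D$ consist of the columns indexed by $D$. Put $n_D=n-|D|$, $r_D=r-\operatorname{rank}A_D$, and

$$\nu(A)=\max_D\left\lfloor\frac{n_D}{n_D-r_D+1}\right\rfloor\ \ge\ \left\lfloor\frac{n}{n-r+1}\right\rfloor. \tag{3}$$

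The inequality follows by taking $D=\emptyset$. The following elementary count sets the target for the algorithm.

**Theorem 1:** Every $A$ has a separating matrix with $\nu(A)$ rows. If $A$ is in general position, a separating matrix with $l$ rows exists if and only if

$$l(n-r+1)\le n. \tag{4}$$

*Proof:* Let $D$ attain the maximum in (3), and let $E$ be its complement. Choose $\nu(A)$ disjoint sets $S_i\subseteq E$ of size $n_D-r_D+1$. The vectors orthogonal to $A_D$ form a space of dimension $r_D$. This space contains a nonzero $b_i$ orthogonal to the $r_D-1$ columns indexed by $E\setminus S_i$. These rows form a separating matrix.

In general position, a nonzero vector is orthogonal to at most $r-1$ columns. Each output then contains at least $n-r+1$ sources, which gives (4). ∎

*Remark 1:* A partition in the sense of [1] corresponds to a separating matrix for which every source appears in some output. Definition 1 also allows sources to be suppressed. In general position both notions give the same maximum number of outputs (Corollary 1). For special matrices the maximum can exceed $\nu(A)$. A simple formula for it is unlikely: two outputs can be separated exactly when the column matroid has two disjoint cocircuits, and deciding this is NP-complete [14, Cor. 12].

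*Remark 2:* The set $D$ allows for any number of interfering sources in a low-dimensional subspace. The algorithm does not need to know $D$. In the setting of [1, Th. 1], where $B$ is square and nonsingular, the columns of $A$ are multiples of columns of $B^{-1}$. After merging we then have $n=r=\nu(A)$.

## III. ADMISSIBLE STATISTICS

Let $\mathcal H_2$ and $\mathcal H_4$ be the spaces of homogeneous real polynomials of degrees two and four on $\mathbb R^m$. We identify a vector $b$ with the linear form $\xi\mapsto b^T\xi$, so that $b_ib_j\in\mathcal H_2$. Define

$$\mathcal I=\{q\in\mathcal H_2:\ q(a_k)=0\text{ for all }k\}.$$

Outputs $i$ and $j$ share no source exactly when $b_ib_j\in\mathcal I$.

*Definition 3:* A linear functional $L:\mathcal H_4\to\mathbb R$ is *admissible* if $L(q^2)\ge0$ for all $q\in\mathcal H_2$, with equality exactly when $q\in\mathcal I$.

By the Cauchy–Schwarz inequality, an admissible $L$ satisfies

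$$L(qp)=0\qquad(q\in\mathcal I,\ p\in\mathcal H_2). \tag{5}$$

If the sources have finite kurtoses (fourth cumulants) $\kappa_k$, the fourth-order cumulants of $x$ define a functional $K$ by

$$K(u_1u_2u_3u_4)=\operatorname{cum}(u_1^Tx,u_2^Tx,u_3^Tx,u_4^Tx).$$

Independence gives $K(f)=\sum_k\kappa_kf(a_k)$ for all $f\in\mathcal H_4$.

**Theorem 2:** An admissible functional can be obtained from the distribution of $x$ as follows.

1. If the $\kappa_k$ are finite and all positive, then $K$ is admissible. If they are all negative, then $-K$ is admissible.
2. For every $A$ and all $\kappa\in\mathbb R^n$ outside a proper algebraic subset,
$$\mathcal I=\{q:\ K(qp)=0\text{ for all }p\in\mathcal H_2\}. \tag{6}$$
If $A$ is in general position and $n\le2r-1$, then (6) holds whenever all $\kappa_k$ are finite and nonzero.
3. For arbitrary sources as in (1), let $\Psi(t)=\log|\mathbb E\,e^{\mathrm i t^Tx}|^2$ on an open ball $\Omega$ about the origin on which the characteristic function does not vanish. Then
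$$\mathcal I=\{q:\ q(\partial)\Psi\text{ is constant on }\Omega\}. \tag{7}$$
4. Let $p_1,\dots,p_h$ be a basis of a complement of $\mathcal I$ in $\mathcal H_2$. The linear equations (5) together with the linear matrix inequality
$$[L(p_\alpha p_\beta)]_{\alpha,\beta=1}^h\succeq I \tag{8}$$
have a solution $L$, and every solution is admissible.

*Proof:* See the Appendix.

*Remark 3:* Theorem 2 does not require $m=r$. Since $b^TA=0$ exactly when $bu\in\mathcal I$ for all linear forms $u$, the space $\mathcal I$ determines the projection used in Section II.

*Remark 4:* Knowing $\mathcal I$ is equivalent to knowing the span of the matrices $a_ka_k^T$. Obtaining this span from cumulants or from Hessians of the second characteristic function is a known idea [9], [10], [15]. By (7), the differences $\nabla^2\Psi(t)-\nabla^2\Psi(0)$ at no more than $n$ suitable points span it. A solution of (8) need not have the form $\sum_k\omega_kf(a_k)$ with $\omega_k>0$, so the next section treats all admissible functionals.

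## IV. COST FUNCTION AND GRADIENT-BASED METHOD

For an admissible $L$, define

$$J(B)=\sum_{1\le i<j\le l}(i-j)^2\,L(b_i^2b_j^2). \tag{9}$$

For kurtoses of one sign and $L=\pm K$, this is

$$J(B)=\sum_{i<j}(i-j)^2\,|\operatorname{cum}(y_i,y_i,y_j,y_j)|.$$

Given symmetric positive definite matrices $N=(N_1,\dots,N_l)$, we minimize $J$ on

$$\mathcal M_N=\{B:\ b_i^TN_ib_i=1,\ i=1,\dots,l\}.$$

Define symmetric positive semidefinite matrices $Q_i=Q_i(B)$ and numbers $\lambda_i\ge0$ by

$$u^TQ_iu=\sum_{j\ne i}(i-j)^2L(u^2b_j^2),\qquad \lambda_i=b_i^TQ_ib_i.$$

Then $\nabla_{b_i}J=2Q_ib_i$ and $\sum_i\lambda_i=2J$. A point of $\mathcal M_N$ is critical exactly when

$$Q_ib_i=\lambda_iN_ib_i,\qquad i=1,\dots,l. \tag{10}$$

A critical point is a *strict saddle* if the Hessian of $J|_{\mathcal M_N}$ there has a negative eigenvalue. For a constant $\mu>0$, the updating equation is

$$\dot b_i=-\mu\,(N_i^{-1}Q_ib_i-\lambda_ib_i),\qquad i=1,\dots,l. \tag{11}$$

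Up to a constant factor, this is the negative gradient flow on $\mathcal M_N$ for the metric $\sum_iz_i^TN_iz_i$.

**Theorem 3:** Let $L$ be admissible for $A$, and let $l\ge2$.

1. For a matrix $B$ without zero rows, the following are equivalent: $B$ is separating; $J(B)=0$; the unconstrained gradient of $J$ vanishes at $B$.

Suppose further that $l\le\nu(A)$, which holds in particular under (4). Then the following statements hold for Lebesgue-almost every $N$, and for every $N$ if $l=2$.

2. Every critical point of $J$ on $\mathcal M_N$ is either separating or a strict saddle. In particular, every local minimum is global and separating.
3. From almost every initial point of $\mathcal M_N$, the solution of (11) converges to a separating matrix.

*Proof:* See the Appendix.

Part 1 is the counterpart of [1, Th. 4] without a sign condition. Parts 2 and 3 are the main content. They justify the following procedure.

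*Implementation Procedure:*

*Step 1)* Obtain an admissible $L$ from Theorem 2, and project $x$ onto the column space of $A$.

*Step 2)* For $l=2,3,\dots$, draw $N$ from a distribution with a density, and draw an initial point from a density on $\mathcal M_N$. Run (11). Stop at the first $l$ for which the limiting cost is positive, and keep the preceding limit $B$. If this happens at $l=2$, keep any single nonzero row.

*Step 3)* Replace $b_1$ by a standard Gaussian vector in $\ker Q_1(B)$.

**Corollary 1:** With probability one, the procedure returns a separating matrix with at least $\nu(A)$ rows. If $A$ is in general position, it returns exactly $\lfloor n/(n-r+1)\rfloor$ outputs, and every source appears in exactly one of them. The result is then a maximum partition. In the regular case, $C$ is a scaled permutation matrix.

*Proof:* The number of outputs follows from Theorems 1 and 3. Let $T$ index the sources that appear in outputs $2,\dots,l$. By admissibility, $\ker Q_1$ is the orthogonal complement of the columns of $A_T$. It contains $b_1\ne0$, so Step 3 preserves separation.

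In general position, $|T|\le r-1$, and no other column lies in the span of $A_T$. Almost every vector of $\ker Q_1$ is therefore nonzero on every column outside $T$. If $r=n$, the $n$ outputs contain one source each. ∎

For instance, five sensors in general position divide six voices into three pairs, and nine sensors divide ten voices into five pairs.

The next result concerns estimated statistics. For kurtoses of one sign, it applies to any consistent estimate of the cumulants of the projected observations.

**Corollary 2:** Let $L$, $l$ and $N$ satisfy the conclusion of Theorem 3, part 2. For each $\varepsilon>0$ there is a $\delta>0$ such that the following holds for every linear functional $\hat L$ with $\|\hat L-L\|<\delta$. From almost every initial point, the flow (11) built from $\hat L$ converges to a point within $\varepsilon$ of a separating matrix.

*Proof:* The convergence argument in the Appendix uses only analyticity of the cost. It shows that almost every trajectory converges to a critical point with positive semidefinite Hessian. Suppose such points stayed at distance at least $\varepsilon$ from the separating matrices along a sequence $\hat L\to L$. By compactness, they would accumulate at a nonseparating critical point of $J$ with positive semidefinite Hessian. This contradicts part 2. ∎

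**Corollary 3:** Let $A$, $s$ and $B$ be complex, with $m=r$. Suppose that the kurtoses $\kappa_k=\operatorname{cum}(s_k,\bar s_k,s_k,\bar s_k)$ are finite, nonzero and of one sign. Put

$$J(B)=\sum_{i<j}(i-j)^2|\operatorname{cum}(y_i,\bar y_i,y_j,\bar y_j)|,$$

and regard the rows as vectors of $\mathbb R^{2r}$, with real matrices $N_i$ of order $2r$. If $l\ge2$ and $l(2(n-r)+1)\le n$, then parts 2 and 3 of Theorem 3 hold for almost every $N$.

*Proof:* See the Appendix. We do not claim that this range is sharp when $r<n$.

*Remark 5:* Suppose the columns split into blocks $A_1,A_2,\dots$ whose ranks add up to $r$, as in [1, Th. 2]. The blocks can first be isolated by a standard joint block diagonalization. The matrix $XM$ is symmetric for every $M\in\operatorname{span}\{a_ka_k^T\}$ exactly when every $a_k$ is an eigenvector of $X$. Such matrices $X$ form a linear space determined by $\mathcal I$, and the eigenspaces of a generic member are the spans of the finest blocks. Applying the procedure to each of these gives at least $\sum_i\nu(A_i)$ outputs, where the sum runs over the finest blocks and each term is at least one.

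## V. EXAMPLES

The following examples are exact calculations. They show the role of each ingredient of Theorem 3.

*1) Example 1 (No normalization):* Let $A=I_2$ and $\kappa_1=\kappa_2=1$, so that $J=c_{11}^2c_{21}^2+c_{12}^2c_{22}^2$. The unconstrained gradient flow is

$$\dot c_{1k}=-2c_{1k}c_{2k}^2,\qquad \dot c_{2k}=-2c_{2k}c_{1k}^2.$$

It conserves $c_{1k}^2-c_{2k}^2$, so in each column the entry of smaller modulus tends to zero. For independent standard Gaussian initial entries, an entire output is lost with probability $1/2$. The cost $J^2$ has the same trajectories.

*2) Example 2 (Unit-variance normalization):* Let $A=I_3$, $\kappa=(4,4,1)$ and $N_i=I$. Consider $b_1=(1,1,0)^T/\sqrt2$ and $b_2=b_3=(0,0,1)^T$, where $J=1$. Nearby we have $c_{11}^2,c_{12}^2\ge1/4$. Writing $\alpha_i=c_{i1}^2+c_{i2}^2$, we obtain

$$J\ge\alpha_2+\alpha_3+(1-\alpha_2)(1-\alpha_3)\ge1.$$

This is a local minimum with two identical outputs. Thus "almost every $N$" cannot be replaced by "every $N$" when $l=3$. The same bound holds for equal weights, so the result of [6] does not extend as it stands to unequal kurtoses.

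*3) Example 3 (Equal weights):* Replace $(i-j)^2$ by $1$, and take $A=I_4$, $\kappa_k=1$ and $l=4$. Let $\mathbf 1$ be the all-ones vector, and put

$$b_i=\mathbf 1,\qquad N_i=\tfrac1{16}\mathbf 1\mathbf 1^T+\varepsilon\left(I-\tfrac14\mathbf 1\mathbf 1^T\right).$$

This point is critical, with $\lambda_i=12$ and $J=24$. Changing a column by $z$ changes its contribution to the cost by

$$6\sum_iz_i+\|z\|^2+2\Big(\sum_iz_i\Big)^2+O(\|z\|^3).$$

By the expansion (16) in the Appendix, the second-order coefficient on $\mathcal M_N$ in a tangent direction $Z$ is at least $(1-12\varepsilon)\|Z\|_F^2$. For $0<\varepsilon<1/12$ we obtain a strict spurious local minimum, and one persists for all nearby $N$. Random normalization alone is therefore insufficient.

*4) Example 4 (Beyond $\nu(A)$):* In each of the hyperplanes $\xi_1=0$ and $\xi_2=0$ of $\mathbb R^4$, take unit vectors along the six axes of a regular icosahedron, with none lying in both hyperplanes. Give all twelve sources kurtosis $5/2$, and let $\Pi_1,\Pi_2$ be the orthogonal projections onto the hyperplanes. The icosahedral identity $\sum_k(a_k^Tu)^4=\frac65\|u\|^4$ in $\mathbb R^3$ gives, for $l=2$,

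$$J=\sum_{p=1}^2\left[\|\Pi_pb_1\|^2\|\Pi_pb_2\|^2+2(b_1^T\Pi_pb_2)^2\right].$$

The coordinate vectors $e_1,e_2$ form a separating matrix. On the other hand, for $z_1\perp e_3$ and $z_2\perp e_4$,

$$J(e_3+z_1,e_4+z_2)\ge2+\|z_1\|^2+\|z_2\|^2,$$

with equality at $z_1=z_2=0$. Take $N_1=\operatorname{diag}(\varepsilon,\varepsilon,1,\varepsilon)$ and $N_2=\operatorname{diag}(\varepsilon,\varepsilon,\varepsilon,1)$. Normalization divides the cost by $(1+\varepsilon\|z_1\|^2)(1+\varepsilon\|z_2\|^2)$. Hence $(e_3,e_4)$ is a strict spurious local minimum for $0<\varepsilon<1/2$, and one persists for nearby $N$. The hypothesis $l\le\nu(A)$ cannot be replaced by the mere existence of a separation.

## VI. CONCLUSION

We have shown that a weighted quartic cost on randomly chosen ellipsoids has no spurious local minimum when $l\le\nu(A)$, and that its gradient flow then separates the sources with probability one. The cost can be built from the exact statistics of any real mixture of independent non-Gaussian sources of finite variance in Gaussian noise. For matrices in general position, the method finds a maximum partition. We have not bounded the convergence time or the number of samples, and the sharp range for complex signals remains open.

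## APPENDIX: PROOFS OF THEOREMS 2 AND 3 AND COROLLARY 3

*Proof of Theorem 2:*

1\) This follows from $K(q^2)=\sum_k\kappa_kq(a_k)^2$.

2\) Let the columns of $G$ be a basis of the image of the map $q\mapsto(q(a_k))_{k=1}^n$, whose kernel is $\mathcal I$. Equation (6) holds exactly when $\det(G^T\operatorname{diag}(\kappa)G)\ne0$. This polynomial in $\kappa$ is positive at $(1,\dots,1)$, so it is not identically zero.

Now let $A$ be in general position with $n\le2r-1$. For each $k$, divide the other columns into two sets of size at most $r-1$. Each set is annihilated by a linear form that equals $1$ at $a_k$. The product of the two forms equals $1$ at $a_k$ and $0$ at every other column. We may therefore take $G=I$, and the determinant is $\prod_k\kappa_k$.

3\) We use two classical facts [16]. A characteristic function that equals the exponential of a polynomial near zero is Gaussian (Marcinkiewicz). Independent summands of a Gaussian variable are Gaussian (Cramér).

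Put $\psi_k(\tau)=\log|\mathbb E\,e^{\mathrm i\tau s_k}|^2$. On $\Omega$,

$$q(\partial)\Psi(t)=\sum_kq(a_k)\psi_k''(a_k^Tt)+\text{const}.$$

This is constant if $q\in\mathcal I$. Conversely, suppose that it is constant and that $q(a_k)\ne0$. For each $j\ne k$, choose $h_j$ with $h_j^Ta_j=0$ and $h_j^Ta_k=1$. Also choose $h_k$ with $h_k^Ta_k=1$. Differentiating along $h_1,\dots,h_n$ in the sense of distributions gives $\psi_k^{(n+2)}=0$ near zero. So $\psi_k$ is a polynomial there. For an independent copy $s_k'$, the variable $s_k-s_k'$ is then Gaussian, and hence so is $s_k$. This is a contradiction.

4\) A large multiple of $f\mapsto\sum_kf(a_k)$ is a solution. For any solution, and any $q=q_0+\sum_\alpha\gamma_\alpha p_\alpha$ with $q_0\in\mathcal I$, we have

$$L(q^2)=\sum_{\alpha,\beta}\gamma_\alpha\gamma_\beta L(p_\alpha p_\beta).$$

This is zero if $\gamma=0$ and positive otherwise. ∎

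The proof of Theorem 3 uses four lemmas. The first shows that random normalization excludes the situation of Example 2, in which some outputs are separated and others are not.

**Lemma 1:** For almost every $N$, every critical point on $\mathcal M_N$ with $J>0$ has $\lambda_i>0$ for all $i$. If $l=2$, this holds for every $N$.

*Proof:* If $l=2$, then $\lambda_1=\lambda_2=J$.

In general, suppose that $B$ is critical, $J(B)>0$ and $\lambda_i=0$ for some $i$. The set $P=\{j:\lambda_j>0\}$ is nonempty. Choose $k$ with $b_i^Ta_k\ne0$. Since $\lambda_i=0$, we have $b_ib_j\in\mathcal I$ for all $j\ne i$. Hence

$$b_j^Ta_k=0\qquad(j\in P). \tag{12}$$

Let $J_P$ be the sum of the terms of (9) with both indices in $P$. It depends only on $B_P=(b_j)_{j\in P}$. Every other term is a nonnegative function that vanishes at $B$, so its gradient vanishes there. Thus (10) gives

$$b_j^T\nabla_{b_j}J_P>0,\qquad N_jb_j=\frac{\nabla_{b_j}J_P}{b_j^T\nabla_{b_j}J_P}\qquad(j\in P). \tag{13}$$

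For fixed $P$ and $k$, the pairs $(B_P,N)$ satisfying (12) and (13) form a semialgebraic set. By (12), $B_P$ lies in a space of dimension $(r-1)|P|$. For fixed $B_P$, (13) imposes $r|P|$ independent affine conditions on $N$, because $N_j\mapsto N_jb_j$ maps the symmetric matrices onto $\mathbb R^r$ when $b_j\ne0$.

The set of pairs therefore has dimension at most $lr(r+1)/2-|P|$. Its projection to the space of tuples $N$, which has dimension $lr(r+1)/2$, is a null set. There are only finitely many choices of $P$ and $k$. ∎

The second lemma explains the weights. For $c\in\mathbb R^l$, let

$$g(c)=\sum_{i<j}(i-j)^2c_i^2c_j^2.$$

**Lemma 2:** For every $c\in\mathbb R^l$ there is a nonzero $\zeta\in\mathbb R^l$ such that $g(c+\tau\zeta)=g(c)+\beta\tau^2+O(\tau^3)$ with $\beta\le0$.

*Proof:* If $c$ lies on a coordinate axis, take $\zeta$ along that axis, on which $g=0$.

Otherwise, restrict all indices to the support of $c$, and set $\zeta_i=0$ off the support. Put

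$$M_{ij}=(i-j)^2c_i^2c_j^2,\qquad \Delta=\operatorname{diag}(M\mathbf 1).$$

The diagonal entries of $\Delta$ are positive. For $\zeta_i=c_it_i$, the expansion

$$(1+\tau t_i)^2(1+\tau t_j)^2=1+2\tau(t_i+t_j)+\tau^2(t_i^2+t_j^2+4t_it_j)+O(\tau^3)$$

gives

$$g(c+\tau\zeta)=g(c)+2\tau\,\mathbf 1^T\Delta t+\tau^2\,t^T(\Delta+2M)t+O(\tau^3).$$

The symmetric matrix $R=\Delta^{-1/2}M\Delta^{-1/2}$ has trace zero. Its rank is at most three, since $(i-j)^2=i^2-2ij+j^2$. It has the eigenvalue $1$ with eigenvector $\Delta^{1/2}\mathbf 1$. The remaining eigenvalues sum to $-1$, and at most two of them are nonzero. Hence there is a unit eigenvector $e\perp\Delta^{1/2}\mathbf 1$ with eigenvalue $\theta\le-1/2$. For $t=\Delta^{-1/2}e$, the linear term vanishes and $\beta=1+2\theta\le0$. ∎

The third lemma shows that an admissible functional acts as a positive sum over the columns once a sufficiently dependent set of columns is annihilated. For a set $D$ with complement $E$, write

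$$U=\{u:\ u^TA_D=0\},\qquad \rho(S)=\operatorname{rank}A_{D\cup S}-\operatorname{rank}A_D\quad(S\subseteq E).$$

We use Edmonds' base packing theorem [17]: a matroid on a set $F$ with rank function $\sigma$ has three pairwise disjoint bases if and only if $|F\setminus Y|\ge3(\sigma(F)-\sigma(Y))$ for all $Y\subseteq F$.

**Lemma 3:** Suppose that $2|S|<3\rho(S)$ for every nonempty $S\subseteq E$. For every admissible $L$ there are numbers $\omega_k>0$, $k\in E$, such that

$$L(f)=\sum_{k\in E}\omega_kf(a_k) \tag{14}$$

whenever $f$ is a sum of products of four linear forms, each product having a factor in $U$.

*Proof:* The function $\rho$ is the rank function of the columns in $E$ modulo the span of $A_D$. The dual matroid has rank function $\sigma(Y)=|Y|+\rho(E\setminus Y)-r_D$, and its bases are the complements of the bases of $\rho$.

Fix $k\in E$ and put $F=E\setminus\{k\}$. The hypothesis gives $\rho(\{k\})=1$, so $\sigma(F)=|E|-r_D=\sigma(E)$. For $Y\subseteq F$ and $S=E\setminus Y$,

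$$3(\sigma(F)-\sigma(Y))=3(|S|-\rho(S))\le|S|-1=|F\setminus Y|.$$

By Edmonds' theorem there are disjoint sets $X_1,X_2,X_3\subseteq F$ such that each $E\setminus X_i$ is a basis for $\rho$. In particular, the columns indexed by $X_1\cup X_2\cup\{k\}\subseteq E\setminus X_3$ are linearly independent.

For $i=1,2$, choose $u_i\in U$ equal to $1$ at $a_k$ and to $0$ at the other columns of $E\setminus X_i$. Then $u_i$ vanishes at all columns outside $X_i\cup\{k\}$. Thus $q_k=u_1u_2$ equals $1$ at $a_k$ and $0$ at every other column. Put $\omega_k=L(q_k^2)$, which is positive.

Let $h$ be a linear form with $h(a_k)=0$. By the independence just noted, we can write $h=h_1+h_2$, where $h_i$ vanishes at the columns of $X_i\cup\{k\}$. Then $u_1h_1$ and $u_2h_2$ lie in $\mathcal I$. For every linear form $h'$, (5) gives

$$L(q_khh')=L\big((u_1h_1)(u_2h')\big)+L\big((u_2h_2)(u_1h')\big)=0.$$

Every quadratic form vanishing at $a_k$ is a sum of such products $hh'$. Applying this to $p-p(a_k)q_k$, we obtain

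$$L(q_kp)=\omega_kp(a_k)\qquad(p\in\mathcal H_2).$$

Finally, let $u\in U$, let $w$ be a linear form, and let $p\in\mathcal H_2$. The form $uw-\sum_{k\in E}(uw)(a_k)q_k$ lies in $\mathcal I$. Hence $L(uwp)=\sum_{k\in E}\omega_k(uwp)(a_k)$, which proves (14). ∎

**Lemma 4:** Let $2\le l\le\nu(A)$. For every $B$ there is a linear space $W$ of $l\times r$ matrices, with $\dim W\ge l$, such that every $Z\in W$ satisfies

$$J(B+\tau Z)=J(B)+\beta(Z)\tau^2+O(\tau^3),\qquad\beta(Z)\le0. \tag{15}$$

*Proof:* Put $\phi(D)=lr_D-(l-1)n_D$. The condition $l\le\nu(A)$ says that $\max_D\phi(D)\ge l$. Choose a maximizer $D$ of largest cardinality, and define $E$, $U$ and $\rho$ as above. For nonempty $S\subseteq E$,

$$0>\phi(D\cup S)-\phi(D)=(l-1)|S|-l\rho(S).$$

We consider only matrices $Z$ whose rows $z_i$ lie in $U$. They form a space of dimension $lr_D$.

*Case $l\ge3$.* Here $l/(l-1)\le3/2$, so Lemma 3 applies. Each term in the expansion of $(b_i+\tau z_i)^2(b_j+\tau z_j)^2-b_i^2b_j^2$ has a factor in $U$. Therefore

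$$J(B+\tau Z)-J(B)=\sum_{k\in E}\omega_k\left[g(Ba_k+\tau Za_k)-g(Ba_k)\right].$$

Let $\zeta_k$ be given by Lemma 2 for $c=Ba_k$. Define $W$ by requiring $Za_k\in\mathbb R\zeta_k$ for all $k\in E$. Each $k$ imposes at most $l-1$ linear conditions, so $\dim W\ge\phi(D)\ge l$. Lemma 2 and $\omega_k>0$ give (15).

*Case $l=2$.* Define $W$ by requiring $z_1b_2+b_1z_2$ to vanish at $a_k$ for all $k\in E$. Then $\dim W\ge2r_D-n_D=\phi(D)\ge2$. This quadratic form also vanishes at the columns in $D$, so it lies in $\mathcal I$. By (5),

$$J(B+\tau Z)=L\big((b_1b_2+\tau^2z_1z_2)^2\big).$$

There is no linear term. Using (5) once more,

$$\beta(Z)=2L\big((z_1b_2)(b_1z_2)\big)=-2L\big((z_1b_2)^2\big)\le0.\qquad∎$$

*Proof of Theorem 3:*

1\) By admissibility, $J\ge0$, and $J(B)=0$ exactly when $b_ib_j\in\mathcal I$ for all $i\ne j$. For a matrix without zero rows, this means that $B$ is separating. The gradient vanishes at every zero of $J$. Conversely, a vanishing gradient forces $J=0$, because $\sum_ib_i^T\nabla_{b_i}J=4J$.

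2\) Let $N$ satisfy the conclusion of Lemma 1, and let $B$ be a critical point on $\mathcal M_N$ with $J(B)>0$. Then all $\lambda_i$ are positive. Take $W$ from Lemma 4. By (10) and the absence of a linear term in (15),

$$\sum_i\lambda_i\,z_i^TN_ib_i=0\qquad(Z\in W).$$

The $l$ functionals $Z\mapsto z_i^TN_ib_i$ are therefore linearly dependent on $W$. Since $\dim W\ge l$, they vanish simultaneously at some nonzero $Z\in W$. This $Z$ is tangent to $\mathcal M_N$.

Put $\eta_i=z_i^TN_iz_i$, and consider the curve in $\mathcal M_N$ given by

$$b_i(\tau)=\frac{b_i+\tau z_i}{\sqrt{1+\tau^2\eta_i}}=b_i+\tau z_i-\tfrac12\tau^2\eta_ib_i+O(\tau^3).$$

Since $b_i^T\nabla_{b_i}J=2\lambda_i$, we get

$$J(B(\tau))=J(B)+\tau^2\Big[\beta(Z)-\sum_i\lambda_i\eta_i\Big]+O(\tau^3). \tag{16}$$

The bracket is negative, because $\beta(Z)\le0$, every $\lambda_i$ is positive, and $Z\ne0$. Thus $B$ is a strict saddle.

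3\) We use two known results.

- Every gradient trajectory of a real-analytic function on a compact real-analytic Riemannian manifold converges to a critical point [18].
- For a $C^1$ self-map of a manifold with everywhere invertible differential, the points whose iterates converge to an unstable fixed point form a null set [19, Th. 2]. A fixed point is unstable if the differential there has an eigenvalue of modulus greater than one.

The time-one map of (11) is a diffeomorphism of $\mathcal M_N$. At a critical point with Hessian $H$, its differential is $\exp(-\mu H/2)$. Every strict saddle is therefore unstable. It follows that almost every trajectory converges to a critical point that is not a strict saddle. By part 2, this point is separating. ∎

*Proof of Corollary 3:* Here

$$J(B)=\sum_k|\kappa_k|\,g(|c_{1k}|,\dots,|c_{lk}|).$$

This is a real polynomial. Its term for the pair $(i,j)$ is nonnegative, is quadratic in each of the two rows, and vanishes exactly when the two outputs share no source.

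The proof of Lemma 1 applies in $\mathbb R^{2r}$. Condition (12) leaves $2r-2$ real dimensions per row, while (13) imposes $2r$ conditions per row.

Apply Lemma 2 to the moduli of the entries of $Ba_k$. Multiply each entry of the resulting vector by the phase of the corresponding $c_{ik}$, taken as $1$ if $c_{ik}=0$, and call the result $\zeta_k$. The real linear space $W=\{Z:\ Za_k\in\mathbb R\zeta_k\text{ for all }k\}$ satisfies (15), and

$$\dim W\ge2lr-(2l-1)n\ge l.$$

The proofs of parts 2 and 3 of Theorem 3 now apply unchanged. ∎
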